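# On the exact intrinsic complexity of learning open semi-hulls and their complements from texts

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how hard it is to learn an open semi-hull, or its complement, from positive examples. Draw a convex broken line that leaves the origin along the $x$-axis and turns upwards at $n\ge 1$ lattice points. The lattice points of the first quadrant on or above this line form an *open semi-hull*. At each turn the slope grows by an element of a fixed set $S$ of positive rationals. Following Jain and Kinber [JK99], we assume throughout that $S$ is $\mathbf{rat}^+$-*covering*: it can be listed effectively as a two-sided increasing sequence tending to $0$ and to $\infty$. The semi-hulls form the class $SEMI\_HULL^{n,S}$, and their complements form the class $coSEMI\_HULL^{n,S}$.

A learner can look for the first break point, then the first slope, then the second break point, and so on, restarting the later searches whenever an earlier guess changes. This description omits a constraint. A point, once seen, restricts all future conjectures, no matter which segment of the border passes below it. We show that a one-dimensional form of this constraint is all that must be added to describe the problem exactly.

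Our measure of hardness is *intrinsic complexity*, which compares learning problems by reductions [FKS95, JS96]; see [Jai03] for a survey. We use strong reducibility, written $\le$. A scale for it is given by the $Q$-classes $\mathcal L^Q$ of [JKW01, JK99]. Here $Q$ is a list of basic strategies, each using the results of those before it. An $INIT$ strategy raises a natural number, a $COINIT$ strategy lowers a natural number, and a $HALF$ strategy lowers an integer. Let exponents denote repetition, and put $Q_n=(INIT,COINIT)^n$. Jain and Kinber [JK99, JK03] proved that

$$\mathcal L^{(HALF,\,INIT^{n-1})}\ \le\ SEMI\_HULL^{n,S}\ \le\ \mathcal L^{Q_n},$$

$$\mathcal L^{(HALF,\,COINIT^{n-1})}\ \le\ coSEMI\_HULL^{n,S}\ \le\ \mathcal L^{(INIT,\,COINIT^{n})}.$$

For complements they also gave the upper bound $(COINIT,INIT,COINIT^{n-1})$. They showed that no $Q$-class narrows the first gap. Three questions are left open in [JK99]:

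- Does the degree of $SEMI\_HULL^{n,S}$ depend on $S$?
- Can other basic strategies improve its upper bound?
- Can the upper bound for complements be improved when $n\ge2$?

We know of no later work that narrows either gap. We close both. For every $n\ge1$ and every $\mathbf{rat}^+$-covering $S$ we prove the following.

a) $SEMI\_HULL^{n,S}\equiv GAP^n$. A language of $GAP^n$ joins a language of $\mathcal L^{Q_n}$ to the set of natural numbers with $n$ possibly empty intervals removed, the endpoints of the intervals being the $2n$ parameters. Neither slopes nor $S$ occur in this class. Hence the degree of $SEMI\_HULL^{n,S}$ is the same for all $\mathbf{rat}^+$-covering $S$.

b) If $\mathcal L$ is strong-monotonically learnable, then $SEMI\_HULL^{n,S}\le\mathcal L$ iff $\mathcal L^{Q_n}\le\mathcal L$. This was known when $\mathcal L$ is a $Q$-class. Thus new basic strategies cannot improve the bound $\mathcal L^{Q_n}$ as long as the resulting class is strong-monotonically learnable, although $GAP^n$ lies strictly below that bound.

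c) $coSEMI\_HULL^{n,S}\equiv\mathcal L^{(HALF,\,COINIT^{n-1})}$. So $n$ components suffice, and the known lower bound is exact.

The main idea behind a) is to compare the border with the curve $y=3^x$. The integers at which the border lies above this curve form at most $n$ finite intervals, and these intervals can only shrink when the semi-hull grows.

Sections 2 and 3 fix notation and recall reductions and $Q$-classes. Section 4 defines semi-hulls and proves two propositions about them. Section 5 introduces $GAP^n$. Sections 6 and 7 prove the upper and the lower bound in a). Section 8 proves b), and Section 9 proves c). Numbered results of Jain and Kinber are cited from the version [JK99].

## 2 Notation and Preliminaries

For recursion theory we follow [Rog67]. We write $N=\{0,1,2,\ldots\}$, and $Z$ for the integers. Integers, rationals and tuples are coded by natural numbers without comment. A language is an r.e. subset of $N$, and $W_i$ is the language with grammar $i$. To compute a finite set means to compute its canonical index. We put $x_+=\max(x,0)$ and
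$$X\oplus Y=\{2x\mid x\in X\}\cup\{2y+1\mid y\in Y\}.$$
Intervals used as parts of languages consist of integers. Intervals on which functions are compared are real. The empty sequence is $\Lambda$, and $w[m]$ consists of the first $m$ entries of a sequence $w$.

**Definition 1** (a) [Gol67] A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ in which the numbers that occur are exactly those of $L$. A machine $\mathbf M$ maps finite sequences to grammars. It *learns* a class $\mathcal L$ if, on each text $T$ for each $L\in\mathcal L$, the sequence $\mathbf M(T[s])$ converges to a grammar for $L$.

(b) [Jan91] It learns $\mathcal L$ *strong-monotonically* if, in addition, $W_{\mathbf M(T[s])}\subseteq W_{\mathbf M(T[s+1])}$ for all such $T$ and all $s$.

One ordering will serve for several kinds of parameter sequences. It extends the ordering $<_{valid}$ of [JK99] to sequences of different lengths, in the manner of Kleene and Brouwer.

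**Definition 2** For finite sequences $w,w'$ of rationals, let $w\prec w'$ iff one of the following holds:

(i) $w'$ is a proper prefix of $w$;

(ii) the first position at which they have different entries is odd, and $w$ has the smaller entry there;

(iii) the first position at which they have different entries is even, and $w$ has the larger entry there.

Positions are counted from $1$. The relation $\prec$ is a recursive linear order.

## 3 Reductions and $Q$-classes

An *operator* is an algorithm that reads an infinite sequence and writes an infinite sequence.

**Definition 3** [JS96] $\mathcal L\le\mathcal L'$ iff there are operators $\Theta,\Psi$ such that, for every $L\in\mathcal L$:

(a) $\Theta$ maps all texts for $L$ to texts for one language $\Theta(L)\in\mathcal L'$;

(b) $\Psi$ maps every sequence converging to a grammar for $\Theta(L)$ to a sequence converging to a grammar for $L$.

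We write $\mathcal L\equiv\mathcal L'$ if reductions exist in both directions.

This is the relation $\le^{\mathbf{TxtEx}}$ of [JK99]. It is transitive, and (b) forces $\Theta$ to be one-to-one on $\mathcal L$. As usual, $\Theta$ can equivalently be given by an r.e. set of *rules* $(X,z)$ with $X$ finite. For any set $Y$, the image $\Theta(Y)$ then consists of those $z$ that have a rule $(X,z)$ with $X\subseteq Y$. In particular, $\Theta$ preserves inclusion.

A *parametrized class* is a uniformly recursive family $\{L_p\mid p\in P\}$ of distinct languages, where $P$ is recursive. Call it *readable* if some algorithm converges to $p$ on every text for $L_p$, for all $p\in P$. The next proposition is an effective form of the topological view of strong reductions as continuous injections (see [LS05, dBY08]).

**Proposition 1** *Let $\mathcal L=\{L_p\mid p\in P\}$ and $\mathcal L'=\{L'_p\mid p\in P'\}$ be parametrized classes, with $\mathcal L'$ readable. Let $\theta:P\to P'$ be recursive and one-to-one. Suppose that from $p\in P$ and $z\in L'_{\theta(p)}$ one can compute a finite $X\subseteq L_p$ such that, for all $q\in P$,*
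$$X\subseteq L_q\ \Longrightarrow\ z\in L'_{\theta(q)}.$$
*Then $\mathcal L\le\mathcal L'$.*

PROOF. Take these pairs $(X,z)$ as the rules of $\Theta$. Then $\Theta(L_q)=L'_{\theta(q)}$ for all $q$.

On input $g_0,g_1,\ldots$, at step $s$, the operator $\Psi$ runs the reading algorithm on the first $s$ items of a standard text for $W_{g_s}$. If the result is $\theta(p)$ for one of the first $s$ elements $p$ of $P$, it outputs a canonical grammar for $L_p$. Otherwise it outputs $0$. If the input converges to a grammar for $L'_{\theta(p)}$, the output converges to a grammar for $L_p$. ∎

**Definition 4** [JKW01, JK99] Let $Q=(q_1,\ldots,q_k)$, with each $q_i\in\{INIT,COINIT,HALF\}$. Consider the $k$-tuples whose $i$-th entry is in $Z$ if $q_i=HALF$, and in $N$ otherwise. Let $\le_Q$ be the lexicographic order on them that uses the usual order at $INIT$ positions and the reverse order at all other positions. Put $L^Q_I=\{I'\mid I'\le_Q I\}$, and let $\mathcal L^Q$ be the class of all $L^Q_I$.

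Guessing the $\le_Q$-largest tuple seen so far shows that $\mathcal L^Q$ is readable and strong-monotonically learnable. On $N^{2n}$ the orders $\le_{Q_n}$ and $\preceq$ coincide.

## 4 Definitions for Open Semi-Hulls and some Propositions

The two definitions of this section are from [JK99].

**Definition 5** A set $S$ of positive rationals is $\mathbf{rat}^+$-*covering* if there is a recursive increasing bijection from $Z$ onto $S$, and $S$ has arbitrarily small and arbitrarily large elements.

An example is $\{\ldots,\frac13,\frac12,1,2,3,\ldots\}$. From now on, fix $n\ge1$ and a $\mathbf{rat}^+$-covering $S$. For positive rationals $c,d$, the set $S\cap[c,d]$ is finite and can be computed.

**Definition 6** For $r=(a_1,b_1,\ldots,a_m,b_m)$ and real $x\ge0$, let
$$f_r(x)=\sum_{k=1}^m b_k(x-a_k)_+ .$$
Call $r$ *valid* if $0<a_1<\cdots<a_m$ are integers, all $b_k\in S$, and all $f_r(a_k)\in N$. Let $P$ be the set of valid sequences with exactly $n$ pairs. For $p\in P$ put
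$$H_p=\{(x,y)\in N^2\mid y\ge f_p(x)\},\qquad C_p=N^2-H_p .$$
Then $SEMI\_HULL^{n,S}=\{H_p\mid p\in P\}$ and $coSEMI\_HULL^{n,S}=\{C_p\mid p\in P\}$.

The function $f_r$ is convex. If $r$ is valid, $f_r$ takes integer values at infinitely many integers, because its last piece starts at a lattice point and has rational slope. Prefixes of valid sequences are always taken of even length. The entries of $p$ are written $a_k,b_k$, and those of $q$ are written $a'_k,b'_k$.

**Proposition 2** *From $p\in P$ and $M\in N$ one can compute a finite $E(p,M)\subseteq H_p$ with the following property. If $q\in P$ and $E(p,M)\subseteq H_q$, then $p\preceq q$, and $f_q\le f_p$ on $[0,M]$.*

PROOF. Find an integer $M'>\max(M,a_n)$ with $f_p(M')\in N$. Let $E(p,M)$ consist of the points $(x,f_p(x))$ for $x\in\{0,a_1,\ldots,a_n,M'\}$.

Suppose $E(p,M)\subseteq H_q$. Then $f_q\le f_p$ at these values of $x$. Between consecutive ones $f_p$ is affine and $f_q$ is convex. So $f_q\le f_p$ on $[0,M']$.

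Suppose also that $q\prec p$, with the first difference in the $k$-th pair. Then either $a'_k<a_k$, or $a'_k=a_k$ and $b'_k>b_k$. In both cases $f_q>f_p$ immediately to the right of $a'_k$. This is impossible, since $a'_k<M'$. ∎

It follows that the sets $H_p$ are distinct, and that $f_q\le f_p$ implies $p\preceq q$. It also follows that $SEMI\_HULL^{n,S}$ is readable. At step $s$, output the $\preceq$-largest $p$, among the first $s$ elements of $P$, for which all of $E(p,0)$ has appeared.

The next proposition bounds a pair of parameters once the border has visibly left the preceding line. It is an explicit counterpart of the finiteness arguments in [JK99, Section 6].

**Proposition 3** *Suppose $p\in P$, $1\le k\le n$, $x\in N$, and $f_p(x)>f_{p[2k-2]}(x)+1$. Then $a_k<x$ and $b_k\ge x^{-2}$.*

PROOF. The two functions agree up to $a_k$, so $a_k<x$. If $k=n$ or $a_{k+1}\ge x$, the hypothesis says that $b_k(x-a_k)>1$, so $b_k>1/x$.

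Otherwise $a_{k+1}<x$. Put $a_0=0$. By validity, the slopes of $f_p$ on $[a_{k-1},a_k]$ and on $[a_k,a_{k+1}]$ are fractions with denominators less than $x$. Their positive difference $b_k$ is therefore at least $x^{-2}$. ∎

## 5 The Classes $GAP^n$

We now define the classes that give the degree of the semi-hulls.

**Definition 7** A *gap sequence* is a sequence of integers $t=(i_1,j_1,\ldots,i_m,j_m)$ with
$$0<i_1\le j_1<i_2\le j_2<\cdots<i_m\le j_m .$$
Its *gaps* are the possibly empty intervals $[i_k,j_k)$, and $D_t$ is their union. Let $\Gamma$ be the set of gap sequences with exactly $n$ pairs. Put
$$G_t=L^{Q_n}_t\oplus(N-D_t),\qquad GAP^n=\{G_t\mid t\in\Gamma\}.$$

The first part of $G_t$ lets a learner find $t$ by a $Q_n$-strategy, so $GAP^n$ is readable. The second part expresses the constraint mentioned in the introduction: a number that has been seen cannot belong to any gap.

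**Definition 8** For $t,t'\in\Gamma$ and $M\in N$, write $t\preceq_M t'$ if $t\preceq t'$ and $D_{t'}\cap[0,M]\subseteq D_t$. Put
$$G_t^M=L^{Q_n}_t\oplus([0,M]-D_t),\qquad F(t,M)=\{t\}\oplus([0,M]-D_t).$$

The set $F(t,M)$ is finite, and $G_t$ is the increasing union of the sets $G_t^M$. Directly from the definitions,
$$t\preceq_M t'\iff F(t,M)\subseteq G_{t'}\iff G^M_t\subseteq G_{t'}. \tag{1}$$

**Proposition 4** *$GAP^n\le\mathcal L^{Q_n}$, but $\mathcal L^{Q_n}\not\le GAP^n$.*

PROOF. For the reduction, apply Proposition 1 with $\theta(t)=t$ and $X=F(t,0)$.

The languages $L^{Q_n}_{(1,y,0,\ldots,0)}$, $y\in N$, form a strictly descending chain, and all contain $L^{Q_n}_{(0,\ldots,0)}$. A reduction to $GAP^n$ would therefore give $t^0\succ t^1\succ\cdots$ and $t$ in $\Gamma$ with $D_{t^y}\subseteq D_t$ for all $y$.

We show by induction on the position that each entry of $t^y$ is eventually constant, which is a contradiction. Suppose the preceding entries have become constant. An entry $i_k$ is then nonincreasing in $N$. An entry $j_k$ is then nondecreasing, and it is bounded because $[i_k,j_k)$ lies in the finite set $D_t$. ∎

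## 6 $SEMI\_HULL^{n,S}$ is Reducible to $GAP^n$

By Proposition 4, the following upper bound is strictly better than $\mathcal L^{Q_n}$.

**Theorem 1** *Suppose $n\ge1$ and $S$ is $\mathbf{rat}^+$-covering. Then $SEMI\_HULL^{n,S}\le GAP^n$.*

PROOF. Informally, we scan the border from left to right. A gap opens when a new segment becomes visible, and it closes as soon as the border is on or below the curve $y=3^x$. At that moment the visible part of the border has only finitely many possible shapes. We record the shape by a small shift of an endpoint of the gap. The details follow.

For $p\in P$ and $x\in N$, let $\rho_x(p)$ be the shortest prefix $r$ of $p$ with $f_p(x)\le f_r(x)+1$. Call $x$ *low* for $p$ if $f_p(x)\le3^x$, and *high* otherwise. The number $0$ and all large numbers are low.

Let $R_0=\{\Lambda\}$. For $x\ge1$, let $R_x$ be the set of valid sequences with at most $n$ pairs in which every pair $(a,b)$ satisfies $a<x$ and $x^{-2}\le b\le3^x$. Each $R_x$ is finite, contains $\Lambda$, and can be computed from $x$.

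**Claim 1** *Let $p,q\in P$ and $x\in N$.*

*(A) The length of $\rho_x(p)$ is nondecreasing in $x$. Moreover $\rho_0(p)=\Lambda$, and $\rho_x(p)=p$ for all large $x$.*

*(B) If $x$ is low for $p$, then $\rho_x(p)\in R_x$.*

*(C) If $x$ is low for $p$ and $\rho_{x+1}(p)=\rho_x(p)$, then $x+1$ is low for $p$.*

*(D) If $p\preceq q$ and $f_q(x)\le f_p(x)$, then $\rho_x(p)\preceq\rho_x(q)$.*

PROOF. (A) For each proper prefix $r$ of $p$, the function $f_p-f_r$ vanishes at $0$, is nondecreasing, and is unbounded.

In the remaining parts let $r=\rho_x(p)$.

(B) By the minimality of $r$, Proposition 3 applies to each pair $(a_k,b_k)$ of $r$. So $a_k<x$ and $b_k\ge x^{-2}$. Also $b_k\le b_k(x-a_k)\le f_p(x)\le3^x$.

(C) Each break point $a$ of $r$ satisfies $a\le x-1$, so $x+1-a\le2(x-a)$. Hence
$$f_p(x+1)\le f_r(x+1)+1\le2f_r(x)+1\le2\cdot3^x+1\le3^{x+1}.$$

(D) Suppose $r$ is a prefix of $q$. Since $f_q(x)\le f_r(x)+1$, the sequence $\rho_x(q)$ is a prefix of $r$, so $r\preceq\rho_x(q)$. Otherwise $p$ and $q$ first differ at a position inside $r$, and $r\prec q\preceq\rho_x(q)$. □

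We associate with $p$ a list of $n$ *blocks* $(u_k,v_k,r_k)$. Start with $v_0=0$ and $r_0=\Lambda$. For $k=1,\ldots,n$:

- If $r_{k-1}\ne p$, let $u_k$ be the least $x>v_{k-1}$ with $\rho_x(p)\ne r_{k-1}$. If $r_{k-1}=p$, let $u_k=v_{k-1}+1$.
- Let $v_k$ be the least $x\ge u_k$ that is low for $p$.
- Let $r_k=\rho_{v_k}(p)$.

The blocks can be computed from $p$. By Claim 1(A), $r_k$ has at least $k$ pairs, so $r_n=p$. The value $\rho_x(p)$ is constant on each $[v_{k-1},u_k)$ and on $[v_n,\infty)$. By Claim 1(C), all points of these intervals are low. Thus the nonempty intervals $[u_k,v_k)$ are exactly the maximal runs of high points.

Partition $N$ into consecutive intervals $J_0,J_1,\ldots$, where $J_x$ has as many elements as $R_x$. Then $z\in J_x$ implies $x\le z$. Let $\mathrm{up}_x$ and $\mathrm{down}_x$ be the increasing and the decreasing bijection from $(R_x,\prec)$ onto $J_x$. Define $\theta(p)=(i_1,j_1,\ldots,i_n,j_n)$ by
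$$(i_k,j_k)=\begin{cases}\big(\mathrm{up}_{v_k}(r_k),\ \mathrm{up}_{v_k}(r_k)\big)&\text{if }u_k=v_k,\\[2pt] \big(\min J_{u_k},\ \mathrm{down}_{v_k}(r_k)\big)&\text{if }u_k<v_k.\end{cases}$$
This is well defined by Claim 1(B). In both cases $i_k\in J_{u_k}$, $j_k\in J_{v_k}$ and $i_k\le j_k$. Since $v_{k-1}<u_k$, we have $\theta(p)\in\Gamma$. The pair $(i_k,j_k)$ determines the $k$-th block, and $r_n=p$. So $\theta$ is recursive and one-to-one.

For $z\in J_x$, the construction shows that $z\in D_{\theta(p)}$ iff one of the following holds:

(i) $x$ is high for $p$;

(ii) $x\ge1$ is low for $p$, $x-1$ is high for $p$, and $z<\mathrm{down}_x(\rho_x(p))$.

**Claim 2** *Suppose $p\preceq q$, and $f_q\le f_p$ on $[0,M]$, where $M$ is at least the value $v_n$ of $p$. Then $\theta(p)\preceq_M\theta(q)$.*

PROOF. We may assume $p\ne q$. Primes mark the objects associated with $q$. Every $x\le M$ that is low for $p$ is low for $q$. By Claim 1(D), $\rho_x(p)\preceq\rho_x(q)$ for all $x\le M$.

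We first show that $\theta(p)\prec\theta(q)$. Let the blocks of $p$ and $q$ first differ at index $k$. Then $\theta(p)$ and $\theta(q)$ share their first $k-1$ pairs. The common value $r_{k-1}$ is a proper prefix of both $p$ and $q$. For $v_{k-1}<x<u_k$ we have
$$f_q(x)\le f_p(x)\le f_{r_{k-1}}(x)+1,$$
so $\rho_x(q)=r_{k-1}$ by Claim 1(A). Hence $u'_k\ge u_k$.

*Case 1: $u'_k>u_k$.* Then $i_k<i'_k$.

*Case 2: $u'_k=u_k=v_k$.* This point is low for $q$ too, so $v'_k=v_k$. The blocks differ, so $r_k\prec r'_k$. Since $\mathrm{up}_{v_k}$ is increasing, $i_k<i'_k$.

*Case 3: $u'_k=u_k<v_k$.* Here $i_k=\min J_{u_k}\le i'_k$. As $v_k$ is low for $q$, we have $v'_k\le v_k$. If $v'_k<v_k$, then $j'_k<j_k$. If $v'_k=v_k$, then $r_k\prec r'_k$, and again $j'_k<j_k$, because $\mathrm{down}_{v_k}$ is decreasing.

In every case $\theta(p)\prec\theta(q)$.

Now let $z\in D_{\theta(q)}\cap[0,M]$, and let $z\in J_x$. Then $x\le M$. If $x$ is high for $p$, then $z\in D_{\theta(p)}$ by (i). Otherwise $x$ is low for both $p$ and $q$, so (ii) holds for $q$. Thus $x-1$ is high for $q$, and hence for $p$. Moreover
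$$z<\mathrm{down}_x(\rho_x(q))\le\mathrm{down}_x(\rho_x(p)).$$
So (ii) holds for $p$, and $z\in D_{\theta(p)}$. □

Given $p$ and $z\in G_{\theta(p)}$, compute $M\ge v_n$ with $z\in G^M_{\theta(p)}$, and take $X=E(p,M)$. If $X\subseteq H_q$, then Proposition 2, Claim 2 and (1) give $z\in G_{\theta(q)}$. The theorem follows by Proposition 1. ∎

## 7 $GAP^n$ is Reducible to $SEMI\_HULL^{n,S}$

We next prove the matching lower bound.

**Theorem 2** *Suppose $n\ge1$ and $S$ is $\mathbf{rat}^+$-covering. Then $GAP^n\le SEMI\_HULL^{n,S}$.*

PROOF. Each gap becomes a turn of the border. An empty gap gives a very small increase of slope, as in the proof of [JK99, Theorem 5]. A nonempty gap gives a large increase, whose place is governed by the left end of the gap and whose size is governed by the right end. A gap of one sequence may lie inside a gap of another sequence that has a different index. We therefore choose break points and slopes for all indices together.

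Since $S$ is $\mathbf{rat}^+$-covering, there is a recursive $g:Z\to S$ with $g(z+1)>n\,g(z)$ for all $z$.

A *segment* is a nonempty prefix, of either parity, of an element of $\Gamma$. Only finitely many segments have a given last entry. So we can form two effective lists, each of order type $\omega$.

- List the segments of odd length by increasing last entry, breaking ties in $\prec$-increasing order.
- List the segments of even length by increasing last entry, breaking ties in $\prec$-decreasing order. Let $\nu(w)\in N$ be the position of $w$ in this list.

For a segment $w$ of even length with last pair $(i,j)$, put
$$B(w)=\begin{cases}g(-i)&\text{if }i=j,\\ g(\nu(w))&\text{if }i<j.\end{cases}$$
The argument of $g$ is negative in the first case and nonnegative in the second.

Define $A(w)$ for segments of odd length by recursion along the first list. Let $w$ have length $2k-1$ and last entry $i_k$. Its proper prefixes of odd length come earlier in the list. So
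$$r=\big(A(w[1]),B(w[2]),\ldots,A(w[2k-3]),B(w[2k-2])\big)$$
is already defined, and by induction it is valid. Let $A(w)$ be the least integer $a\ge i_k$ that exceeds all earlier values of $A$ and satisfies $f_r(a)\in N$. This choice preserves validity.

For $t\in\Gamma$ let $\theta(t)=(a_1,b_1,\ldots,a_n,b_n)$, where
$$a_k=A(t[2k-1]),\qquad b_k=B(t[2k]).$$
Then $\theta:\Gamma\to P$ is recursive. It is one-to-one, because $a_n$ determines $t[2n-1]$, and $b_n$ then determines $j_n$.

**Claim 3** *Let $t=(i_1,j_1,\ldots,i_n,j_n)$. If $M\ge j_n$ and $t\preceq_M t'$, then $f_{\theta(t')}\le f_{\theta(t)}$ on $[0,M]$.*

PROOF. Assume $t\ne t'$, and let the first difference be in the $k$-th pair. Primes mark the entries of $t'$ and $\theta(t')$. We prove the following.

(∗) For each $l\ge k$ with $a'_l\le M$, there is an $m\ge k$ with $a_m\le a'_l$ and $b_m\ge n\,b'_l$.

*Case 1: $i'_l=j'_l$.* Take $m=k$. The segment $t[2k-1]$ either equals $t'[2k-1]$ or has a smaller last entry. So $a_k\le a'_k\le a'_l$. Also $b'_l=g(-i'_l)$.

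If $i_k<j_k$, then $b_k\ge g(0)>n\,b'_l$. If $i_k=j_k$, then $t\prec t'$ forces $i_k<i'_k\le i'_l$, and so $b_k=g(-i_k)>n\,b'_l$.

*Case 2: $i'_l<j'_l$.* We have $i'_l\le a'_l\le M$ and $i'_l\in D_{t'}$. So $i'_l\in D_t$, say $i_m\le i'_l<j_m$. Here $m\ge k$, because the first $k-1$ gaps are common to $t$ and $t'$. The number $j_m\le M$ is not in $D_t$, and hence not in $D_{t'}$. Therefore $j'_l\le j_m$.

Both $t[2m]$ and $t'[2l]$ include the $k$-th pair, so $t[2m]\prec t'[2l]$. Together with $j'_l\le j_m$, this places $t'[2l]$ strictly before $t[2m]$ in the second list. Both segments end in nonempty gaps, so $b_m>n\,b'_l$.

It remains to compare $a_m$ and $a'_l$. If $i_m<i'_l$, then $a_m<a'_l$. If $i_m=i'_l$, it suffices to check that $t[2m-1]\preceq t'[2l-1]$. This is clear when $i_k<i'_k$. Suppose $i_k=i'_k$. Left ends of gaps increase strictly, so either $m=l=k$, or both $m$ and $l$ exceed $k$. In the first case the two segments are equal. In the second, both include the $k$-th pair, and $t[2m-1]\prec t'[2l-1]$.

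This proves (∗). Now fix $x\in[0,M]$. For each $l\ge k$,
$$b'_l(x-a'_l)_+\ \le\ \frac1n\sum_{m=k}^n b_m(x-a_m)_+ .$$
Indeed, the left side is $0$ if $a'_l>M$, and otherwise (∗) applies. Sum over the at most $n$ values of $l$, and add the common terms of index less than $k$. This gives $f_{\theta(t')}(x)\le f_{\theta(t)}(x)$. □

Given $t$ and $(x,y)\in H_{\theta(t)}$, take $X=F(t,\max(x,j_n))$. If $X\subseteq G_{t'}$, then (1) and Claim 3 give $(x,y)\in H_{\theta(t')}$. The theorem follows by Proposition 1. ∎

**Corollary 1** *Suppose $n\ge1$ and $S,S'$ are $\mathbf{rat}^+$-covering. Then*
$$SEMI\_HULL^{n,S}\equiv GAP^n\equiv SEMI\_HULL^{n,S'}.$$

## 8 Strong-Monotonic Classes to Which $SEMI\_HULL^{n,S}$ is Reducible

Corollary 6 of [JK99] says that $\mathcal L^{Q_n}$ is the least $Q$-class above $SEMI\_HULL^{n,S}$. We now show that it is least among all strong-monotonically learnable classes. This explains why the exact degree requires a class of a different kind.

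**Theorem 3** *Suppose $n\ge1$, $S$ is $\mathbf{rat}^+$-covering, and $\mathcal L$ is strong-monotonically learnable. Then $SEMI\_HULL^{n,S}\le\mathcal L$ iff $\mathcal L^{Q_n}\le\mathcal L$.*

PROOF. One direction follows from Theorem 1 and Proposition 4.

For the other, we use the fact that a strong-monotonic learner supplies characteristic finite subsets (compare [LZ92]): once a language of $\mathcal L$ contains such a subset of $L$, it contains $L$. Inclusion between images therefore survives the opening of new gaps, provided they are far enough to the right. We find suitable places for the gaps by a moving marker construction.

By Theorem 2, we may assume that $\Theta,\Psi$ witness $GAP^n\le\mathcal L$. Put $K_t=\Theta(G_t)$, and let $\mathbf M$ learn $\mathcal L$ strong-monotonically.

**Claim 4** *There is a recursive function $\mu_s(t)$ whose limit $\mu(t)=\lim_s\mu_s(t)$ exists for all $t\in\Gamma$, such that $t\preceq_{\mu(t)}t'$ implies $K_t\subseteq K_{t'}$.*

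PROOF. The language $K_t$ is the increasing union of the uniformly r.e. sets $\Theta(G_t^s)$. Inserting pauses, we can compute a text $T_t$ for $K_t$ such that, for every $s$, all numbers in $T_t[s]$ belong to $\Theta(G^s_t)$. Let $\mu_s(t)$ be the least $m\le s$ such that $\mathbf M$ is constant on $T_t[m],\ldots,T_t[s]$. The limit exists, and $\mathbf M(T_t[\mu(t)])$ is a grammar for $K_t$.

If $t\preceq_{\mu(t)}t'$, then by (1) the sequence $T_t[\mu(t)]$ extends to a text for $K_{t'}$. Strong monotonicity on that text gives $K_t\subseteq K_{t'}$. □

Let $w$ range over gap sequences with fewer than $n$ pairs. Let $\ell(w)$ be the last entry of $w$, with $\ell(\Lambda)=0$. For $i>\ell(w)$, obtain $\mathrm{pad}(w,i)\in\Gamma$ by appending the pairs $(i,i),(i+1,i+1),\ldots$ to $w$. The union of its gaps is $D_w$.

Define markers $c_s(w,x)$ by recursion on $s$, and for fixed $s$ on $x$. Let $c_s(w,-1)=\ell(w)$. For $x\ge0$ put
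$$i=c_s(w,x-1)+1,\qquad d=\max\big(i,\ \mu_s(\mathrm{pad}(w,i))\big).$$
If $s>0$ and $c_{s-1}(w,x)>d$, let $c_s(w,x)=c_{s-1}(w,x)$. Otherwise let $c_s(w,x)=d+s+1$.

By induction on $x$, the value $d$ stabilizes, after which the marker moves at most once. So $c(w,x)=\lim_s c_s(w,x)$ exists. A marker only moves upwards, and a move at stage $s$ takes it beyond $s$. Hence
$$c(w,x)\ne c_s(w,x)\ \Longrightarrow\ c(w,x)>\max\big(s,\ c_s(w,x)\big). \tag{2}$$
Put $\mathrm{sep}(w,x)=\mathrm{pad}(w,c(w,x-1)+1)$. In the limit,
$$c(w,x)>\max\big(c(w,x-1)+1,\ \mu(\mathrm{sep}(w,x))\big). \tag{3}$$

For $I=(x_1,y_1,\ldots,x_n,y_n)\in N^{2n}$, define $e(I)=(i_1,j_1,\ldots,i_n,j_n)\in\Gamma$ by
$$i_k=c\big((i_1,j_1,\ldots,i_{k-1},j_{k-1}),\,x_k\big),\qquad j_k=i_k+y_k .$$
Define $e_s(I)\in\Gamma$ in the same way from $c_s$. Then $e_s(I)$ is recursive and converges to $e(I)$. By (3), the map $e$ is one-to-one, and all entries of $I$ are at most the last entry of $e(I)$.

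**Claim 5** *(A) If $I\prec I'$, then $K_{e(I)}\subseteq K_{e(I')}$.*

*(B) The languages $K_{e(I)}$ are r.e. uniformly in $I$.*

PROOF. (A) Let $t=e(I)$ and $t'=e(I')$. If $I$ and $I'$ differ only in their last entry, then $G_t\subseteq G_{t'}$, and we are done. Otherwise choose $w$ and $x$ as follows.

- If the first difference is $x_k<x'_k$, let $w=t'[2k-2]$ and $x=x'_k$. Then $t$ extends $w$, with $i_k\le c(w,x-1)$.
- If the first difference is $y_k>y'_k$ with $k<n$, let $w=t'[2k]$ and $x=x'_{k+1}$. Then $t[2k]$ differs from $w$ only by having a larger last entry.

Let $t^*=\mathrm{sep}(w,x)$. In both cases $t\prec t^*$ and $D_{t^*}=D_w\subseteq D_t$. So $G_t\subseteq G_{t^*}$, and hence $K_t\subseteq K_{t^*}$.

The sequence $t'$ extends $w$, and its next entry is $c(w,x)$. By (3), we have $t^*\prec t'$ and $D_{t'}\cap[0,\mu(t^*)]\subseteq D_w$. Claim 4 now gives $K_{t^*}\subseteq K_{t'}$.

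(B) Suppose $e_s(I)\ne e(I)$. Their first difference is at an entry $i_k$, following a common prefix $w$. By (2), this entry is larger in $e(I)$, and there it exceeds $s$. Thus $e_s(I)\preceq_s e(I)$ for every $s$. By (1) and the convergence of $e_s(I)$,
$$G_{e(I)}=\bigcup_s G^s_{e_s(I)} .$$
So $G_{e(I)}$, and with it $K_{e(I)}$, is r.e. uniformly in $I$. □

Let $\Theta'(X)=\bigcup_{I\in X}K_{e(I)}$. By Claim 5, this is given by an r.e. set of rules, and $\Theta'(L^{Q_n}_I)=K_{e(I)}\in\mathcal L$.

The operator $\Psi'$ first applies $\Psi$, obtaining a sequence that converges to a grammar for $G_{e(I)}$. As in Proposition 1, it computes from this a sequence $t_s$ converging to $e(I)$. At step $s$ it looks for a tuple $I'$ with $e_s(I')=t_s$ whose entries are at most the last entry of $t_s$. If it finds one, it outputs a canonical grammar for $L^{Q_n}_{I'}$; otherwise it outputs $0$. Eventually the finite set of candidates is fixed, and $e_s$ agrees with $e$ on it. From then on $I'=I$. Hence $\mathcal L^{Q_n}\le\mathcal L$. ∎

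**Corollary 2** *Suppose $n\ge1$ and $S$ is $\mathbf{rat}^+$-covering. Then no strong-monotonically learnable class is equivalent to $SEMI\_HULL^{n,S}$.*

PROOF. By Theorems 3 and 1, such a class would give $\mathcal L^{Q_n}\le GAP^n$. This contradicts Proposition 4. ∎

## 9 Complements of Open Semi-Hulls

For complements, the exact degree is that of a $Q$-class. We take the lower bound from Jain and Kinber.

**Theorem 4** [JK99, Theorem 12] *Suppose $n\ge1$ and $S$ is $\mathbf{rat}^+$-covering. Then $\mathcal L^{(HALF,\,COINIT^{n-1})}\le coSEMI\_HULL^{n,S}$.*

The converse rests on three propositions. The first two provide characteristic finite subsets for the languages $C_p$.

**Proposition 5** *From $m\in N$ and a rational $\gamma>0$ one can compute a rational $\delta=\delta_m(\gamma)>0$ such that no sum of at most $m$ elements of $S$, with repetitions allowed, lies strictly between $\gamma-\delta$ and $\gamma$.*

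PROOF. Let $\delta_0(\gamma)=\gamma$. For $m\ge1$, a sum strictly between $\gamma/2$ and $\gamma$ has a summand $b\in S$ with $\gamma/(2m)\le b<\gamma$. There are finitely many such $b$. Let $\delta_m(\gamma)$ be the minimum of $\gamma/2$ and the numbers $\delta_{m-1}(\gamma-b)$ for these $b$. ∎

**Proposition 6** *From $p\in P$ one can compute a finite $X_p\subseteq C_p$ such that, for all $q\in P$, if $X_p\subseteq C_q$ then $f_p\le f_q$ everywhere.*

PROOF. Let $\gamma=b_1+\cdots+b_n$ and $\delta=\delta_n(\gamma)$. Choose an integer $M>a_n$ with $\delta M\ge\gamma a_n+1$. Let
$$X_p=\{(x,y)\in C_p\mid x\le M\}.$$

Suppose $X_p\subseteq C_q$. Then every point of $H_q$ with $x\le M$ belongs to $H_p$. Applied to the point $(M,\lceil f_q(M)\rceil)$, this gives $f_q(M)>f_p(M)-1$.

Let $a$ be the largest of $0,a'_1,\ldots,a'_n$ that is less than $M$, and let $\gamma'$ be the slope of $f_q$ on $[a,M]$. Since $f_q$ is convex and $f_q(0)=0$,
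$$\gamma'M\ \ge\ f_q(M)\ >\ \gamma(M-a_n)-1\ \ge\ (\gamma-\delta)M .$$
As $\gamma'$ is a sum of at most $n$ elements of $S$, Proposition 5 gives $\gamma'\ge\gamma$.

The vertices of the graph of $f_q$ over $[0,a]$ are lattice points, so they belong to $H_p$. Convexity of $f_p$ gives $f_p\le f_q$ on $[0,a]$. To the right of $a$, all slopes of $f_q$ are at least $\gamma$, and all slopes of $f_p$ are at most $\gamma$. So the inequality holds there too. ∎

The upper bound of [JK99] spends a separate component on a bound for the total slope. We fold that bound and the first pair of parameters into one integer. The folding is modelled on the proof that $HALF\equiv INIT\times COINIT$ in [JK99, Theorem 1]. Let $\le_{lex}$ be the ordinary lexicographic order.

**Proposition 7** *There is a recursive one-to-one map $\lambda:P\to Z\times N^{n-1}$ such that $f_q\le f_p$ implies $\lambda(p)\le_{lex}\lambda(q)$.*

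PROOF. Let $\beta(p)=\lceil b_1+\cdots+b_n\rceil$. For $1\le k\le n$, let $\xi_k(p)$ be the least $x\in N$ with $f_p(x)>f_{p[2k-2]}(x)+1$.

For an integer $\beta\ge1$, call $(x,a,b)$ a $\beta$-*triple* if $0<a<x$ are integers and $b\in S\cap[x^{-2},\beta]$. For fixed $\beta$ and $x$ there are finitely many such triples, and they can be computed. By Proposition 3, $(\xi_k(p),a_k,b_k)$ is a $\beta(p)$-triple.

Order the $\beta$-triples lexicographically by $(x,a,-b)$. For $k\ge2$, let $\lambda_k(p)$ be the number of $\beta(p)$-triples preceding $(\xi_k(p),a_k,b_k)$.

For the first coordinate, put
$$\kappa(\beta,x)=\begin{cases}x&\text{if }x\ge\beta,\\-\beta&\text{if }x<\beta.\end{cases}$$
This function is nondecreasing in $x$ and nonincreasing in $\beta$, and $|\kappa(\beta,x)|=\max(\beta,x)$. Consider all quadruples $(\beta,x,a,b)$ in which $(x,a,b)$ is a $\beta$-triple. Order them lexicographically by
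$$\big(\kappa(\beta,x),\,-\beta,\,x,\,a,\,-b\big).$$
For each value of $\kappa$ there are finitely many quadruples, and they can be computed. So the signed distance from a fixed quadruple is a recursive, strictly increasing map into $Z$. Let $\lambda_1(p)$ be its value at $(\beta(p),\xi_1(p),a_1,b_1)$.

The values $\lambda_1(p),\ldots,\lambda_k(p)$ determine $\beta(p)$ and $p[2k]$. Hence $\lambda=(\lambda_1,\ldots,\lambda_n)$ is one-to-one.

Suppose $f_q\le f_p$. Then $\beta(q)\le\beta(p)$ and $p\preceq q$. Whenever $p[2k-2]=q[2k-2]$, we have
$$\xi_k(p)\le\xi_k(q)\quad\text{and}\quad(a_k,-b_k)\le_{lex}(a'_k,-b'_k). \tag{4}$$
For $k=1$, (4) and the monotonicity of $\kappa$ give $\lambda_1(p)\le\lambda_1(q)$. Now let $k\ge2$, and suppose that $\lambda(p)$ and $\lambda(q)$ agree in their first $k-1$ coordinates. Then $\beta(p)=\beta(q)$ and $p[2k-2]=q[2k-2]$, so (4) gives $\lambda_k(p)\le\lambda_k(q)$. ∎

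**Theorem 5** *Suppose $n\ge1$ and $S$ is $\mathbf{rat}^+$-covering. Then*
$$coSEMI\_HULL^{n,S}\equiv\mathcal L^{(HALF,\,COINIT^{n-1})}.$$

PROOF. Let $Q=(HALF,COINIT^{n-1})$. The order $\le_Q$ is the reverse of $\le_{lex}$.

Suppose $X_p\subseteq C_q$. Then $f_p\le f_q$ by Proposition 6, and so $\lambda(q)\le_{lex}\lambda(p)$ by Proposition 7. Thus $L^Q_{\lambda(p)}\subseteq L^Q_{\lambda(q)}$. Proposition 1, with $\theta=\lambda$ and $X=X_p$, gives $coSEMI\_HULL^{n,S}\le\mathcal L^Q$. The other reduction is Theorem 4. ∎

## 10 Conclusions

For $\mathbf{rat}^+$-covering sets of slopes, the strong degrees of the open semi-hulls and of their complements depend only on the number of break points. They are the degrees of $GAP^n$ and of $\mathcal L^{(HALF,\,COINIT^{n-1})}$. Jain and Kinber had already found matching bounds for open hulls and their complements, so all four families in [JK99] now have known degrees.

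The proofs also explain why semi-hulls and their complements behave so differently. By Proposition 7, inclusion among semi-hulls extends to a lexicographic order on only $n$ coordinates. Complements have characteristic finite subsets, so the reversed order yields a reduction. A finite part of a semi-hull, in contrast, never excludes a very steep turn far to the right. The gaps in $GAP^n$ record these turns.

We have not treated finite unions of open hulls, or figures whose border does not begin along an axis. Both are proposed in [JK99]. It would be interesting to know whether comparison with a rapidly growing curve helps to find their degrees as well.
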